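# Randomly Chosen Arms Have Few Copeland Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of Copeland winners of a dueling bandit problem is studied when its $K$ arms are drawn at random from a pool of $n$ arms. The preferences in the pool are arbitrary, except that no two arms are evenly matched. Let $q=1-K/n$. We show that, for the worst pool, the probability that at least $m$ arms come within $d$ wins of the best Copeland score is $\exp(-\Theta(qm/(d+1)^2))$, up to constant factors, for all $n$, $K$, $d$ and $m\le K/6$. When the arms are drawn independently from any population, the expected number of Copeland winners is less than $4$, however large $K$ is. As an application, under a margin condition on the preferences, discarding a random constant fraction of the arms lowers the optimal coefficient of $\log T$ in the regret from $\Theta(n^3)$ in the worst case to $\mathcal O(n^2\log n)$ in expectation.

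## 1 Introduction

In the *dueling bandit problem* [2], a learner repeatedly compares two of $K$ arms and observes a noisy preference. Preferences can be cyclic, so Zoghi, Karnin, Whiteson and de Rijke [1] measure regret against a *Copeland winner*, an arm that beats as many other arms as possible. Their bound for the CCB algorithm grows as $K(C+L_C)\log T$ for fixed gaps, where $C$ is the number of Copeland winners and $L_C$ is the number of losses of each.

Both quantities can be of order $K$. To argue that they are small in practice, Zoghi et al. draw random subsets of a pool of 136 rankers and record the values that occur [1, Appendix C.3]. This experiment raises a question that, to our knowledge, has not been asked:

*Could the experiment have come out differently? Is there any pool whose random subsets tend to have many Copeland winners?*

The corresponding question for $L_C$ is easy. If all preferences are decided by fair coins, then $L_C$ is close to $K/2$. One might expect similar examples for $C$, since a pool can give all of its arms the same score and can correlate their results so that their scores move together under sampling.

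We show that no such pool exists. Unless almost all of the pool is kept, the sampling alone forces $C$ to be small. It also limits the number of arms that are nearly winners, and these are the arms that are expensive to rule out.

This paper makes three contributions:

1. We determine, up to absolute constants, the worst-case tail of the number of arms within $d$ wins of the top. Its scale is $(d+1)^2/q$, with no dependence on $L_C$ and no logarithmic factor (Theorems 8 and 9).
2. We prove that $\mathbb E[C]\le3.66\,(n+K)/(n-K)$. For independent arms, the largest possible probability of an $m$-way tie for first place lies between $0.632^m$ and $0.693^m$ for large $m$ (Theorem 10).
3. Under a margin condition, we show that the optimal regret coefficient of a random subset is smaller than the worst case by a factor of nearly $n$ (Theorem 13).

## 2 Problem Setting

A *pool* consists of arms $a_1,\dots,a_n$ and a preference matrix $[p_{ij}]$ with $p_{ji}=1-p_{ij}$. Arm $a_i$ *beats* $a_j$ if $p_{ij}>1/2$, and $\Delta_{ij}:=|p_{ij}-1/2|$. As in [1], we assume throughout:

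**A.** $p_{ij}\ne1/2$ whenever $i\ne j$.

Some such assumption is needed, since $C=K$ when all pairs are evenly matched.

Let $1\le K<n$ and let $S$ be a uniformly random $K$-element subset of $[n]:=\{1,\dots,n\}$. We write
$$q:=\frac{n-K}{n},\qquad \rho:=\frac{K}{n-K},\qquad\text{so that}\quad 1+\rho=\frac1q .$$

**Definition 1.** The *Copeland score* of $i\in S$ is the number of arms in $S$ that $a_i$ beats. Let $s^*$ be the largest score. The *deficit* $g_i$ is $s^*$ minus the score of $i$. For an integer $d\ge0$, set
$$N_d:=\#\{i\in S: g_i\le d\}.$$
The number of Copeland winners is $C=N_0$.

**Remark 2.** We say that the arms are *independent* in the following model. Types $x_1,\dots,x_K$ are drawn i.i.d. from any distribution. Given the types, $a_i$ beats $a_j$ with probability $\phi(x_i,x_j)=1-\phi(x_j,x_i)$, independently over pairs, where $\phi$ is any measurable function. A random $K$-subset of $n$ independent arms is again a set of $K$ independent arms. Hence our upper bounds apply to this model in the limit $n\to\infty$, that is, with $q=1$ and $\rho=0$.

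## 3 Related Work

Zoghi et al. [1, Lemma 15] show that at most $2t+1$ arms have at most $t$ losses. This gives $N_d\le2(L_C+d)+1$, which is vacuous when $L_C$ is near $K/2$. Later work sharpened the regret bounds for a fixed preference matrix [3, 4]. In particular, Komiyama, Honda and Nakagawa [3] identified the optimal coefficient of $\log T$, which we study in §5.3.

A second group of results concerns particular random models. Malinovsky and Moon [5] prove that a uniformly random tournament has a unique Copeland winner with probability tending to one. Malinovsky [6] shows that, for equally strong players, a growing number of the top scores are distinct. Other work treats Bradley–Terry players with random strengths [7], other tournament solutions under independently oriented edges [8], and ties caused by random voters [9]. Our pool is adversarial, and the only randomness is the choice of arms.

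The closest results for arbitrary pools concern the extreme event $C=K$, in which the sampled tournament is regular. For independent arms, Coregliano, Parente and Sato [10] show that its largest probability is $1/16$ when $K=5$. Sikora and Kuc [11] recently used a parity identity to bound the number of regular subtournaments of every order, which gives $\Pr(C=K)=\mathcal O(\sqrt K\,2^{-K})$. For that event their bound is sharper than ours. We treat ties among any number $m$ of the arms, whose scores also depend on the other $K-m$. Theorem 10 shows that the rate $2^{-m}$ is false in this generality.

Our proof draws on known ideas. Skew-symmetry and parity are what make the equilibrium of a tournament game unique [12, 13]. Turning a uniqueness statement into a weighted inequality by random sampling is the device behind Tuza's set-pair inequality [14] and the Clarkson–Shor method [15]. The conclusion resembles the isolation lemma [16], except that each arm contributes only its presence or absence, rather than a weight from a large range.

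## 4 Method

We count samples with many near-winners by encoding them in two ways.

### 4.1 Scores of Unsampled Arms

Let $\mathbf Q$ be the skew-symmetric matrix with entries $\operatorname{sign}(p_{ij}-1/2)$. For a $K$-set $S$ and every $i\in[n]$, define
$$\sigma_i(S):=\frac12\Big(K-1+\sum_{j\in S}Q_{ij}\Big).$$

We use two properties of these scores. First, $\sigma_i(S)$ is an integer for $i\in S$, where it equals the Copeland score, and it lies in $\mathbb Z+\frac12$ for $i\notin S$. Second, for any two $K$-sets $S$ and $S'$,
$$(\mathbf 1_S-\mathbf 1_{S'})^{\top}\big(\sigma(S)-\sigma(S')\big)=\tfrac12(\mathbf 1_S-\mathbf 1_{S'})^{\top}\mathbf Q\,(\mathbf 1_S-\mathbf 1_{S'})=0. \tag{1}$$

### 4.2 Deletion and Insertion

Give each arm a *handicap* $\tau_i\in\mathbb Z\cup\{+\infty\}$ and put $v_i(S):=\sigma_i(S)-\tau_i$.

**Definition 3.** Let $S$ be a $K$-set.

1. The pair $(S,J)$ is *deletable* if $\varnothing\ne J\subseteq S$ and $v_i(S)>v_j(S)$ for all $i\in J$ and $j\notin S$.
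2. The pair $(S,J)$ is *insertable* if $J\subseteq[n]\setminus S$ and $v_i(S)>v_j(S)$ for all $i\in J$ and $j\in S$.

Deleting or inserting $J$ can reorder the scores substantially. Nevertheless, both operations can be undone.

**Lemma 4.** *For any fixed handicaps, the map $(S,J)\mapsto S\setminus J$ is injective on deletable pairs, and the map $(S,J)\mapsto S\cup J$ is injective on insertable pairs.*

*Proof.* Suppose $(S,J)$ and $(S',J')$ have the same image. If $S=S'$, then $J=J'$. Otherwise $D:=S\setminus S'$ and $D':=S'\setminus S$ are nonempty and have the same size.

For deletion we have $D\subseteq J$ and $D'\subseteq J'$. These arms therefore have finite handicaps, and
$$\sum_{i\in D}v_i(S)>\sum_{i\in D'}v_i(S),\qquad \sum_{i\in D'}v_i(S')>\sum_{i\in D}v_i(S').$$
When these inequalities are added the handicaps cancel, and the left side of (1) is positive, a contradiction. For insertion we have $D'\subseteq J$ and $D\subseteq J'$. Both inequalities are then reversed, which again contradicts (1). ∎

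We will choose the handicaps at random. Deletion then shows that the top of the score table rarely holds many sampled arms and few unsampled ones. Insertion shows the reverse. When the two statements are combined, the terms for unsampled arms cancel exactly. The terms for sampled arms do not cancel, because the half-integer offset places them one level apart. The remainder counts the near-winners.

## 5 Theoretical Results

### 5.1 Near-Winners

The bounds are expressed through four products.

**Definition 5.** A *profile* is a nondecreasing function $\mathbb Z\to[0,1]$ that tends to $0$ at $-\infty$. Let $c_j:=\lfloor\sigma_j(S)\rfloor$. Given profiles $\alpha,\gamma$, a number $z\in(0,1)$ and a level $\ell\in\mathbb Z$, set
$$F_\ell:=\prod_{j\in S}\Big(1+\frac z\rho\,\alpha(c_j-\ell)\Big),\qquad \bar F_\ell:=\prod_{j\notin S}\big(1-\alpha(c_j-\ell)\big),$$
$$G_\ell:=\prod_{j\in S}\big(1-\gamma(c_j-\ell)\big),\qquad \bar G_\ell:=\prod_{j\notin S}\big(1+z\rho\,\gamma(c_j-\ell)\big).$$

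Averaging Lemma 4 over the handicaps gives the next lemma, which is proved in Appendix A. All summands in it are nonnegative.

**Lemma 6.** *For all profiles $\alpha,\gamma$ and all $z\in(0,1)$,*
$$\mathbb E\sum_{\ell\in\mathbb Z}(F_\ell-F_{\ell+1})\bar F_\ell\le\frac z{1-z},\qquad \mathbb E\sum_{\ell\in\mathbb Z}(G_{\ell+1}-G_\ell)\bar G_\ell\le\frac1{1-z}.$$

Next we eliminate the unsampled arms.

**Proposition 7.** *Let $\gamma$ be a profile, let $z\in(0,1)$, and put $f(x):=z^2x/(1+z\rho x)$. Define*
$$X_\ell:=\prod_{j\in S}\big(1+f(\gamma(c_j-\ell))\big)\big(1-\gamma(c_j-\ell-1)\big).$$
*Then $\mathbb E\sum_{\ell}\big(\sqrt{X_\ell}-1\big)_+\le1/(1-z)$.*

*Proof.* Take $\alpha=z\rho\gamma/(1+z\rho\gamma)$. Then $\bar F_\ell\bar G_\ell=1$ and $X_\ell=F_\ell G_{\ell+1}$. Lemma 6 and the inequality $\sqrt{xy}\le(x+y)/2$ give
$$\mathbb E\sum_\ell\sqrt{(F_\ell-F_{\ell+1})(G_{\ell+1}-G_\ell)}\le\frac1{1-z}.$$
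Since $f(x)\le x$, we have $F_\ell G_\ell\le1$ at every level. If $X_\ell\ge1$, it follows that $F_{\ell+1}\le F_\ell/X_\ell$ and $G_\ell\le G_{\ell+1}/X_\ell$. The summand at level $\ell$ is then at least $\sqrt{X_\ell}\,(1-1/X_\ell)\ge\sqrt{X_\ell}-1$. ∎

The main theorem follows by choosing a geometric profile.

**Theorem 8.** *For every pool, every $K<n$ and every $d\ge0$,*
$$\mathbb E\exp\Big(\frac{q\,N_d}{176\,(d+1)^2}\Big)\le17 .$$
*Consequently,*
$$\Pr(N_d\ge m)\le17\exp\Big(-\frac{qm}{176(d+1)^2}\Big)\qquad\text{and}\qquad\mathbb E[N_d]\le\frac{500(d+1)^2}{q}.$$

*Proof.* Put $k=d+1$ and $\eta=1/(2k)$. Apply Proposition 7 with
$$z=1-\frac\eta8,\qquad\gamma(t)=\frac{\eta q}4\,(1-\eta)^{\max\{-t,0\}}.$$

Consider one of the $k$ levels $\ell\in\{s^*,\dots,s^*+d\}$ and an arm $j\in S$. Write $x=\gamma(c_j-\ell)$. Since $c_j\le\ell$, we have $\gamma(c_j-\ell-1)=(1-\eta)x$. Also $x(1-\eta/4-\rho x)\le f(x)\le x$. The factor of $j$ in $X_\ell$ therefore satisfies
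$$(1+f(x))\big(1-(1-\eta)x\big)\ge1+x\Big(\frac{3\eta}4-(1+\rho)x\Big)\ge1+\frac{\eta x}2,$$
where the last step uses $(1+\rho)x=x/q\le\eta/4$. In particular, every factor is at least $1$.

If $g_j\le d$, then $\ell-c_j\le2k-2$, and so $x\ge\eta q/(4e)$. The factor of such an arm is at least
$$1+\frac q{32ek^2}\ge1+\frac q{87k^2}\ge\exp\Big(\frac q{88k^2}\Big).$$
Hence $\sqrt{X_\ell}\ge\exp(qN_d/(176k^2))$ at each of the $k$ levels. Proposition 7 now gives
$$k\Big(\mathbb E\exp\Big(\frac{qN_d}{176k^2}\Big)-1\Big)\le\frac8\eta=16k .$$
The two consequences follow from the inequalities of Markov and Jensen, since $176\ln17<500$. ∎

The dependence on each of $m$, $d$ and $q$ is optimal, as we prove in Appendix B.

**Theorem 9.** *For all $n>K$, all $d\ge0$ and every integer $1\le m\le K/6$, there is a pool with*
$$\Pr(N_d\ge m)\ge\frac14\exp\Big(-\frac{1120\,qm}{(d+1)^2}\Big).$$

Taking $m=\lfloor\min\{K/6,(d+1)^2/q\}\rfloor$ when $K\ge6$, and using $1\le N_d\le K$, we obtain
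$$\max_{\text{pools}}\ \mathbb E[N_d]=\Theta\Big(\min\Big\{K,\ \frac{(d+1)^2\,n}{n-K}\Big\}\Big).$$

### 5.2 Exact Winners

For $d=0$, step profiles give much better constants.

**Theorem 10.**

1. *For every pool, $\mathbb E[C]\le3.66\,\frac{n+K}{n-K}$. For independent arms, $\mathbb E[C]\le3.66$.*
2. *For independent arms and all $m\ge1$, $\Pr(C\ge m)\le3(m+1)e^{-m/e}$.*
3. *As $m\to\infty$, there are models of independent arms, with $K$ depending on $m$, for which $\Pr(C\ge m)\ge(1-1/e)^{m+o(m)}$.*

*Proof.* Part 3 is proved in Appendix C. For the other parts, let $H:=\#\{j\notin S:c_j\ge s^*\}$ and fix $a>0$. In Lemma 6, take
$$\gamma(t)=\mathbf 1\{t\ge0\},\qquad\alpha=\frac{a\rho}{1+a\rho}\,\gamma,$$
and keep only the level $\ell=s^*$. At this level $F_{\ell+1}=G_{\ell+1}=1$, $G_\ell=0$ and $\bar F_\ell\le1$. Therefore
$$\mathbb E\Big[\Big(1+\frac{za}{1+a\rho}\Big)^{C}(1+a\rho)^{-H}\Big]\le\frac1{1-z},\qquad\mathbb E\big[(1+z\rho)^H\big]\le\frac1{1-z}. \tag{2}$$

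*Part 1.* The second inequality gives $1+z\rho\,\mathbb E[H]\le1/(1-z)$. Letting $z\to0$ yields $\rho\,\mathbb E[H]\le1$. Now apply Jensen's inequality to the first inequality, with $a=2$ and $z=2/3$:
$$\mathbb E[C]\,\ln\Big(1+\frac{4/3}{1+2\rho}\Big)\le\ln3+2\rho\,\mathbb E[H]\le\ln3+2 .$$
By concavity, the logarithm on the left is at least $\ln(7/3)/(1+2\rho)$. The claim follows from $(2+\ln3)/\ln(7/3)<3.66$ and $1+2\rho=(n+K)/(n-K)$.

*Part 2.* Take $a=(e-1)z$, and define $\lambda\in(0,1)$ by $(1+a\rho)^\lambda=(1+z\rho)^{1-\lambda}$. Hölder's inequality with weights $\lambda$ and $1-\lambda$ removes $H$ from (2):
$$\mathbb E\Big[\Big(1+\frac{za}{1+a\rho}\Big)^{\lambda C}\Big]\le\frac1{1-z}.$$
Let $n\to\infty$ as in Remark 2. Then $\rho\to0$ and $\lambda\to1/e$, so
$$\mathbb E\big[(1+(e-1)z^2)^{C/e}\big]\le\frac1{1-z}.$$
Since $1+(e-1)z^2\ge ez^2$, Markov's inequality gives $\Pr(C\ge m)\le(1-z)^{-1}z^{-2m/e}e^{-m/e}$. Finally take $z=m/(m+1)$, for which $z^{-2m/e}\le e^{2/e}<3$. ∎

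For example, 20 arms drawn from a pool of 136 have fewer than 5 Copeland winners on average, whatever the pool.

**Remark 11.** The upper bounds use only that $\mathbf Q$ is skew-symmetric with odd off-diagonal entries. The matrix of majority margins of an odd number of voters with strict rankings has this form. For that matrix, $\sigma_i(S)$ is the Borda score within $S$, up to an additive constant. So Theorem 8 and the first bound in Theorem 10 also hold for Borda winners when a random set of candidates stands for election. They fail for even electorates, since two voters with opposite rankings make all candidates tie.

### 5.3 The Optimal Regret Coefficient

Following [1], the regret of comparing $i,j\in S$ is $r_{ij}:=(g_i+g_j)/(K-1)$, where now $K\ge2$. Let $\mathrm{kl}$ denote the relative entropy between Bernoulli distributions.

**Definition 12.** A set $Z$ of pairs in $S$ *dethrones* a Copeland winner $c$ if $c$ is no longer a Copeland winner once the preferences in $Z$ are reversed. Let $R^*(S)$ be the minimum of $\sum_{i<j}r_{ij}w_{ij}$ over Copeland winners $c$ and weights $w_{ij}\ge0$ such that
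$$\sum_{\{i,j\}\in Z}w_{ij}\,\mathrm{kl}(p_{ij},1/2)\ge1\quad\text{for every $Z$ that dethrones $c$.}$$

Up to the normalization of regret, this is the coefficient of Komiyama et al. [3]. They show that every strongly consistent algorithm has expected regret at least $(R^*-o(1))\ln T$, and that their CW-RMED algorithm matches this when the minimizer is unique. Our result concerns $R^*$ itself.

We impose a margin condition, which says that an arm's gaps are not much more concentrated near zero than evenly spread gaps would be. For a constant $b\ge4$:

**B.** For every $i$ and every $\epsilon>0$, at most $b\epsilon n$ arms $j\ne i$ have $\Delta_{ij}\le\epsilon$.

**Theorem 13.** *Among pools satisfying **A** and **B**, the coefficient $R^*([n])$ of the whole pool is $\mathcal O(b^2n^3)$, and it can be $\Omega(n^3)$. For a random subset of any such pool,*
$$\mathbb E[R^*(S)]=\mathcal O\Big(\frac{b^2n^2\log K}{q}\Big).$$
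*For fixed $b$ and fixed $q\in(0,1)$, this is optimal up to the logarithm.*

The proof is in Appendix D. It shows that an arm with deficit $g$ costs $\mathcal O(b^2n^2/(g+1)^2)$. The quadratic growth of $N_d$ in Theorem 8 then makes the expected total a harmonic sum.

## 6 Conclusion

A random subset that omits a constant fraction of the pool has $\mathcal O(1)$ Copeland winners and $\mathcal O((d+1)^2)$ arms within $d$ wins of them, with exponential tails. The two empirical observations of [1] therefore differ in kind. A small $L_C$ is information about the rankers, while a small $C$ in such subsets would be seen for every pool. The same fact shows that, under a margin condition, the instances with the largest regret coefficients do not survive random subsampling.

We have not determined the exact exponential rate of an $m$-way tie among independent arms. Theorem 10 places its base between $1-1/e$ and $e^{-1/e}$. It would also be useful to have an algorithm that achieves the bound of Theorem 13 at moderate horizons.

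# Appendix

## A Proof of Lemma 6

Comparing consecutive binomial coefficients gives
$$\binom n{K-u}\le\rho^u\binom nK,\qquad\binom n{K+u}\le\rho^{-u}\binom nK. \tag{3}$$

**Deletion.** Draw the handicaps independently with $\Pr(\tau_j\le t)=\alpha(t)$, putting any remaining mass at $+\infty$. For a fixed $S$, we then have $\Pr(c_j-\tau_j\ge\ell)=\alpha(c_j-\ell)$.

For a nonempty $J\subseteq S$ and $\ell\in\mathbb Z$, consider the event
$$\min_{j\in J}(c_j-\tau_j)=\ell\quad\text{and}\quad c_j-\tau_j\le\ell-1\ \text{ for all }j\notin S.$$
Its probability is
$$\Big(\prod_{j\in J}\alpha(c_j-\ell)-\prod_{j\in J}\alpha(c_j-\ell-1)\Big)\bar F_\ell. \tag{4}$$
On this event $v_j(S)\ge\ell$ for $j\in J$ and $v_j(S)\le\ell-\frac12$ for $j\notin S$, so $(S,J)$ is deletable. The events for different $\ell$ are disjoint.

By Lemma 4, there are at most $\binom n{K-u}$ deletable pairs with $|J|=u$, whatever the handicaps. Hence the sum of (4) over all $S$, all $\ell$ and all $J$ of size $u$ is at most $\binom n{K-u}$.

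Multiply by $(z/\rho)^u/\binom nK$ and sum over $u\ge1$. On the left, the sum over $J$ is $(F_\ell-F_{\ell+1})\bar F_\ell$, by expanding the products. By (3), the right side is at most $\sum_{u\ge1}z^u=z/(1-z)$.

**Insertion.** Draw the handicaps with distribution function $\gamma$ instead. For $J\subseteq[n]\setminus S$, possibly empty, consider the event
$$\max_{j\in S}(c_j-\tau_j)=\ell\quad\text{and}\quad c_j-\tau_j\ge\ell\ \text{ for all }j\in J.$$
Its probability is $(G_{\ell+1}-G_\ell)\prod_{j\in J}\gamma(c_j-\ell)$. On this event $v_j(S)\le\ell$ for $j\in S$ and $v_j(S)\ge\ell+\frac12$ for $j\in J$, so $(S,J)$ is insertable. The events for different $\ell$ are again disjoint.

By Lemma 4, the sum of these probabilities over all $S$, all $\ell$ and all $J$ of size $u$ is at most $\binom n{K+u}$. Multiply by $(z\rho)^u/\binom nK$ and sum over $u\ge0$. The sum over $J$ is $(G_{\ell+1}-G_\ell)\bar G_\ell$, and by (3) the total is at most $1/(1-z)$. ∎

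## B Proof of Theorem 9

Both constructions use a set of *elite* arms that beat all other arms. Every sampled elite arm then has a higher score than every sampled non-elite arm. Unspecified preferences are arbitrary.

**Case $d\ge2$.** Let $h=\lceil2mn/K\rceil$, so that $h\le3mn/K\le n/2$. The elite arms are $(i,\varepsilon)$ with $i\in[h]$ and $\varepsilon=\pm1$. Set
$$Q_{(i,\varepsilon),(j,\varepsilon')}=\varepsilon\varepsilon'\operatorname{sign}(j-i)\quad(i\ne j),\qquad Q_{(i,\varepsilon),(i,-\varepsilon)}=\varepsilon .$$

Put $x_i=\mathbf 1\{(i,1)\in S\}-\mathbf 1\{(i,-1)\in S\}$ and $W_i=x_1+\dots+x_i$, with $W_0=0$. Against the sampled elite arms, the wins minus the losses of $(i,\varepsilon)$ equal
$$\varepsilon\big(W_h-W_i-W_{i-1}+\mathbf 1\{(i,-\varepsilon)\in S\}\big). \tag{5}$$
Let $D=\lfloor(d-2)/3\rfloor$, and let $Y$ be the number of sampled elite arms. If every $W_i$ lies in $[-D,D+1]$, then (5) has absolute value at most $3D+2\le d$. The score of a sampled elite arm is a common constant plus half of (5). So in this case $N_d\ge Y$.

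Condition on the number of sampled arms in each pair $\{(i,1),(i,-1)\}$. Let $U$ be the number of pairs in which this number is one. The $U$ nonzero $x_i$ are then independent uniform signs.

The function $\psi(y)=\sin\frac{\pi(y+D+1)}{2D+3}$ vanishes at $-D-1$ and $D+2$, and its maximum over the integers between them is attained at $0$. It also satisfies
$$\tfrac12\big(\psi(y-1)+\psi(y+1)\big)=\psi(y)\cos\frac\pi{2D+3}.$$
The walk therefore stays in $[-D,D+1]$ with conditional probability at least
$$\Big(\cos\frac\pi{2D+3}\Big)^U\ge\exp\Big(-\frac{40U}{(d+1)^2}\Big).$$
Here we used $\cos x\ge e^{-x^2}$ on $[0,\pi/3]$ and $2D+3\ge(d+1)/2$.

The variable $Y$ is hypergeometric, with $4m\le\mathbb E[Y]\le6m$ and variance at most its mean. Chebyshev's inequality gives $\Pr(Y<m)\le4/9$. Since $n\ge7$,
$$\mathbb E[U]=\mathbb E[Y]\,\frac{n-K}{n-1}\le7qm,$$
and so $\Pr(U>28qm)\le1/4$. Thus $Y\ge m$ and $U\le28qm$ hold together with probability greater than $1/4$. This proves the claim.

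**Case $d\le1$.** Let $m'\in\{m,m+1\}$ be odd and let $w=\lfloor n/K\rfloor$. Then $m'\le K/3$ and $m'w\le n/3$. The elite consists of $m'$ groups of $w$ arms, and each group beats exactly half of the other groups. If $S$ contains exactly one arm of each group, then $C=m'$. This event has probability
$$\prod_{i=0}^{m'-1}\frac{w(K-i)}{n-i}\ \prod_{i=0}^{m'(w-1)-1}\frac{n-K-i}{n-m'-i}.$$
We bound it using $1-x\ge e^{-2x}$ on $[0,3/4]$.

- If $K>n/2$, then $w=1$ and the second product is empty. Each factor of the first is at least $1-3q/2\ge e^{-3q}$.
- If $K\le n/2$, each factor of the first product is at least $1/3$. The second has at most $m'n/K$ factors, each at least $1-3K/(2n)\ge e^{-3K/n}$. The probability is at least $e^{-5m'}\ge e^{-10qm'}$.

In both cases $\Pr(N_d\ge m)\ge e^{-20qm}$, which suffices because $(d+1)^2\le4$. ∎

## C Proof of Part 3 of Theorem 10

**A random walk.** Let $\xi_1,\xi_2,\dots$ be independent Poisson variables of mean $1$, and put $Y_t=\sum_{s\le t}(\xi_s-1)$. An *excursion* starts at $0$ with a step that has $\xi\ge1$. It ends the next time the walk is at $0$, which may be after that single step. The steps are at least $-1$, so an excursion never goes below $0$.

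The hitting time of $-1$ has the Borel distribution, which gives $t$ probability $e^{-t}t^{t-1}/t!$. It is finite almost surely, with tail $\mathcal O(t^{-1/2})$. An excursion ends before this time, so its length obeys the same tail bound.

Fix $v\ge1$. The walk begins with $v$ consecutive excursions with probability $(1-1/e)^v$. Given this event, a union bound shows that their total length is at most $\kappa v^3$ with probability at least $1/2$, for an absolute constant $\kappa$. Hence there is a length $w$ such that the event
$$\mathcal E:=\{\text{the first $w$ steps consist of exactly $v$ excursions}\}$$
has probability at least $(1-1/e)^v/(2\kappa v^3)$.

**The population.** Let $B$ be the least odd integer with $Bv\ge m$. Put $u=(B+1)w$ and $K=2u$. Types are uniform on a disjoint union of intervals, which we call cells:

- There are $B$ *blocks*, each made of unit cells numbered $1,\dots,w$. Each block beats half of the other blocks. Within a block, earlier cells beat later ones.
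- There are $w$ unit *helper* cells. Cell $t$ of a block beats helper cell $s$ exactly when $s<t$. Helper cells are ordered arbitrarily among themselves.
- There is one *sink* cell of length $u$. It loses to the blocks and beats the helpers.

Within any cell, the smaller point wins.

First sample the types as a Poisson process of unit rate. Consider the event that the cell counts of every block satisfy $\mathcal E$, every helper cell contains one arm, and the sink contains $u$ arms. Its probability is at least
$$\Pr(\mathcal E)^B\,\frac{e^{-w}}{e\sqrt u}. \tag{6}$$
On this event each block contains $w$ arms, so there are exactly $K$ arms in total. Conditioning on that total gives $K$ independent arms and can only increase the probability.

**The scores.** On this event, the best arm in a nonempty cell $t$ of a block has score
$$\frac{(B-1)w}2+\Big(w-1-\sum_{s<t}\xi_s\Big)+(t-1)+u=s_0-Y_{t-1},$$
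where $s_0=(B-1)w/2+w-1+u$. Helpers score at most $u-1$ and sink arms at most $u-1+w$. Since $Y_{t-1}\ge0$, no arm scores more than $s_0$. The first cell of each excursion contains an arm that scores exactly $s_0$. Thus $C\ge Bv\ge m$.

For fixed $v$, the logarithm of (6) divided by $m$ tends to
$$\frac{\ln\Pr(\mathcal E)}v\ge\ln(1-1/e)-\frac{\ln(2\kappa v^3)}v$$
as $m\to\infty$. Letting $v$ grow sufficiently slowly with $m$ completes the proof. ∎

## D Proof of Theorem 13

**Upper bounds.** Put $k_i=g_i+1$ and fix a Copeland winner $c$. If $Z$ dethrones $c$, then for some arm $i$ the set $Z$ contains at least $k_i$ pairs involving $i$. Indeed, either $Z$ contains a pair involving $c$, and $k_c=1$, or the score of $c$ is unchanged and some arm $i$ gains at least $g_i+1$ wins.

For distinct $i,j\in S$, define
$$\epsilon_i=\frac{k_i}{2bn},\qquad y_{ij}=\frac1{k_i\max\{\Delta_{ij},\epsilon_i\}^2},\qquad w_{ij}=y_{ij}+y_{ji}.$$
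By **B**, among any $k_i$ pairs involving $i$, at least $k_i/2$ have $\Delta_{ij}>\epsilon_i$. Pinsker's inequality gives $\mathrm{kl}(p_{ij},1/2)\ge2\Delta_{ij}^2$, so each of these pairs contributes at least $2/k_i$ to the constraint in Definition 12. Hence $w$ is feasible.

By **B** again, the $t$-th smallest gap of arm $i$ is at least $t/(bn)$. Therefore
$$\sum_jy_{ij}\le\frac{b^2n^2}{k_i}\int_0^\infty\frac{dt}{\max\{t,k_i/2\}^2}=\frac{4b^2n^2}{k_i^2}.$$
Since $r_{ij}\le2$, every set $S$ satisfies
$$R^*(S)\le8b^2n^2\sum_{i\in S}\frac1{(g_i+1)^2}.$$

For $S=[n]$, this is at most $8b^2n^3$. For a random $S$, summation by parts and Theorem 8 give
$$\mathbb E\sum_{i\in S}\frac1{(g_i+1)^2}\le1+\sum_{d=0}^{K-1}\frac{2\,\mathbb E[N_d]}{(d+1)^3}\le1+\frac{1000\,(1+\ln K)}q .$$

**A pool with $R^*([n])=\Omega(n^3)$.** Let $n=2h$ with $h\ge3$ odd. Take two groups $a_1,\dots,a_h$ and $a'_1,\dots,a'_h$, and let each arm beat half of the other arms in its own group. Arm $a_i$ beats every $a'_j$ except $a'_i$. The pairs $\{a_i,a'_i\}$ have gap $1/(4n)$ and all other pairs have gap $1/4$, so **B** holds.

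The Copeland winners are the $a_i$, and each $a'_i$ has deficit $h-2$. Reversing the single pair $\{a_i,a'_i\}$ dethrones every winner other than $a_i$. Since $\mathrm{kl}(p_{ij},1/2)\le4\Delta_{ij}^2$, at least $h-1$ of these pairs need weight at least $4n^2$. Thus
$$R^*([n])\ge\frac{4n^2(h-1)(h-2)}{n-1}=\Omega(n^3).$$

**A pool with $\mathbb E[R^*(S)]=\Omega(n^2)$.** Order the arms linearly. Give the best arm gap $1/(2n)$ against each of the two worst arms, and give all other pairs gap $1/4$. Again **B** holds.

For fixed $q$, these three arms are all sampled with probability bounded away from zero. When they are, and $K\ge4$, reversing the two close pairs dethrones the unique winner. The two pairs therefore need total weight at least $n^2$, and each has regret at least $(K-2)/(K-1)$. ∎
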